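# A Sharp Learnability Threshold for Total-Reward Reinforcement Learning with EVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantee for total-reward Q-learning with entropic value-at-risk (EVaR) is asymptotic convergence to a $\delta$-optimal policy, for any $\delta>0$. We determine how far it can be strengthened to a finite-sample guarantee. Suppose that rewards are bounded by one and episodes last at most $H$ steps in expectation. A $\delta$-optimal policy at risk level $\alpha$ is then learnable if and only if $\delta>\delta^\star:=\log\alpha/\log(1-1/H)$. We also find the minimax sample complexity across this threshold when episodes last at most $T\le\infty$ steps. For $\delta$ of order $H$, it is $\tilde\Theta(SA\cdot\mathbb E[\tilde g\,\alpha^{-\tilde g/\delta}])$, where $\tilde g$ is a geometric variable of mean $H$ truncated at $T$. The cost per state-action pair is therefore bounded in $T$ above $\delta^\star$, quadratic in $T$ at $\delta^\star$, and exponential in $T$ below $\delta^\star$.

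## 1 Introduction

Many control tasks end on their own, and their performance is the undiscounted sum of the rewards collected until the end. This is the total reward criterion (TRC). The entropic risk measure (ERM) and entropic value-at-risk (EVaR) [2] suit it well, because both admit optimal stationary policies in transient Markov decision processes (MDPs) [16]. EVaR is especially attractive. It is always finite in such MDPs, whereas ERM can equal $-\infty$ [15, 16].

Su, Hau, Doko, Panaganti, and Petrik [17] developed Q-learning algorithms for both objectives. Their Corollary 4.5 states that, when the temporal-difference residuals stay bounded, the EVaR algorithm converges almost surely to a $\delta$-optimal policy for any $\delta>0$. This guarantee concerns one MDP at a time. It leaves open how many samples suffice when the MDP is unknown.

Existing bounds do not settle this question. Risk-neutral shortest path problems can be unlearnable, but a known bound on the expected hitting time restores polynomial sample complexity [7]. For finite-horizon ERM with a fixed risk level, the cost of learning is exponential in the risk level times the horizon [9] or the largest return [8]. Related bounds hold for recursive discounted objectives [5, 13, 14]. These risk-sensitive results require bounded returns. They also do not cover static EVaR, whose effective ERM level depends on the unknown model.

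Our main contribution is a lower bound for EVaR-TRC, together with an algorithm that matches it. Let $H$ bound the expected length of an episode, let $T\le\infty$ bound its maximal length, and put

$$
\gamma:=1-\frac1H,\qquad \delta^\star:=\frac{\log\alpha}{\log\gamma}\approx H\log\frac1\alpha .
$$

Fix $\alpha$ and let $\delta$ be of order $H$. Under the conditions of Theorem 3.3, the minimax number of samples per state-action pair is as follows, up to constants and one logarithm.

| Accuracy | Samples per state-action pair |
|---|---|
| $\delta>\delta^\star+H^2/T$ | $H^3/(\delta-\delta^\star)^2$ |
| $\lvert\delta-\delta^\star\rvert\le H^2/T$ | $T^2/H$ |
| $\delta<\delta^\star-H^2/T$ | $\dfrac{TH}{\delta^\star-\delta}\,(\gamma\,\alpha^{-1/\delta})^T$ |

When $T=\infty$, the last two entries are infinite, already with two non-sink states. For $\delta\le\delta^\star$, no algorithm can thus make the guarantee of [17] uniform over models. Excluding infinite ERM values does not remove the threshold. When $T<\infty$, all ERM values are finite, and $\delta^\star$ separates polynomial from exponential cost.

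The lower bound hides a small probability of a long, costly episode. Contamination arguments of this kind go back to Bahadur and Savage [4], and the divergence of ERM on a costly loop is known [15, 16]. The harder task is to show that no instance is substantially worse. Near $\delta^\star$, the exponential value function has a very large range, and almost none of the error budget is left for estimation. We compare a pessimistic estimate at one ERM level with the true ERM at a larger level. The gap between the two levels absorbs the variance term and leaves an error of order $1/n$ from $n$ samples.

Section 2 describes the setting. Section 3 presents the lower bounds, and Section 4 the matching algorithm. Section 5 illustrates the size of the threshold.

## 2 Preliminaries for Learning with the Total Reward Criterion

**Notation.** A tilde marks a random variable. We fix $\alpha\in(0,1)$ and $\kappa\ge1$, and write $\rho:=\log(1/\alpha)$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\kappa$, and $\asymp$ denotes equality up to such constants. We write $\|\tilde y\|_q:=(\mathbb E|\tilde y|^q)^{1/q}$.

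**Risk measures.** For $\beta>0$,

$$
\operatorname{ERM}_\beta[\tilde x]:=-\beta^{-1}\log\mathbb E\,e^{-\beta\tilde x},\qquad
\operatorname{EVaR}_\alpha[\tilde x]:=\sup_{\beta>0}\Big\{\operatorname{ERM}_\beta[\tilde x]-\frac\rho\beta\Big\}. \tag{1}
$$

ERM is non-increasing in $\beta$ and never exceeds the mean.

**Markov decision processes.** An MDP has $S$ non-sink states, an absorbing zero-reward sink $\bot$, and $A\ge2$ actions. It has transition probabilities $p(s,a,s')$, rewards $r(s,a,s')\in[-1,1]$, and an initial distribution $\mu$ on the non-sink states. Let $\tilde\tau$ be the number of steps until the sink, and let $\tilde x$ be the total reward.

Take an integer $H\ge2$ and $T\in\{H,H+1,\dots\}\cup\{\infty\}$. The class $\mathcal M(S,A,H,T)$ consists of the MDPs in which, under every policy and from every state,

$$
\mathbb E[\tilde\tau]\le H\qquad\text{and}\qquad \tilde\tau\le T\ \text{ almost surely}.
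$$

Every transient MDP with these rewards belongs to $\mathcal M(S,A,H,\infty)$ for some $H$. The objective is $J(\pi):=\operatorname{EVaR}^{\pi,\mu}_\alpha[\tilde x]$. As in [17], $J^\star$ is its maximum over stationary deterministic policies.

**Learners.** A learner knows everything except $p$. It adaptively queries pairs $(s,a)$ and receives fresh samples from $p(s,a,\cdot)$. This covers the sample streams of [17, Assumption 4.1]. It then returns a policy $\hat\pi$, which may be randomized and history-dependent.

A learner is *$(\delta,\zeta)$-correct* if, on every MDP in the class, it stops almost surely and achieves $J(\hat\pi)\ge J^\star-\delta$ with probability at least $1-\zeta$. Let $n^\star(\delta)$ be the smallest total query budget of a $(\delta,1/10)$-correct learner.

**The complexity measure.** Let $\tilde g$ be the minimum of $T$ and a geometric variable on $\{1,2,\dots\}$ with mean $H$. Define

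$$
m(\beta):=\mathbb E\,e^{\beta\tilde g},\qquad
\beta_c:=\log\frac1\gamma,\qquad
\beta_\delta:=\frac\rho\delta,\qquad
N(\delta):=\mathbb E\big[\tilde g\,e^{\beta_\delta\tilde g}\big]=\mathbb E\big[\tilde g\,\alpha^{-\tilde g/\delta}\big].
$$

Then $\delta^\star=\rho/\beta_c$ and $1/H\le\beta_c\le1/(H-1)$. With $\theta:=\beta_\delta-\beta_c$, we have

$$
N(\delta)=\frac1{H-1}\sum_{t=1}^{T}t\,e^{\theta t}+T e^{\theta T}, \tag{2}
$$

where the last term is omitted if $T=\infty$. In particular, $N(\delta)=\infty$ exactly when $T=\infty$ and $\delta\le\delta^\star$.

The following lemma, proved in Appendix A, collects the properties of the class that we need.

**Lemma 2.1.** *For every MDP in $\mathcal M(S,A,H,T)$, every policy, and every initial distribution:*

*(a) $\mathbb E\,e^{\beta\tilde\tau}\le e\cdot m(\beta)$ for $\beta\ge0$, and $\mathbb E\,e^{\beta\tilde\tau}\le e^{6H\beta}$ for $0\le\beta\le1/(2H)$.*

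*(b) The supremum in (1) can be restricted to $\beta\ge\beta_0:=\rho/((2\rho+7)H)$.*

*(c) The EVaR of the sum of the first $t$ rewards converges to $J(\pi)$ as $t\to\infty$.*

Part (c) shows that $J$ is the limiting objective used in [17].

## 3 Lower Bounds: Impossibility and Sample Complexity

This section first rules out learning at or below $\delta^\star$ and then quantifies the cost whenever it is finite. Appendix B contains the proofs.

### 3.1 Impossibility at and below the Threshold

Both bounds rest on the sensitivity of EVaR to a rare loss.

**Lemma 3.1.** *Let $\tilde\ell$ be a positive integer-valued random variable, and let $N':=\mathbb E[\tilde\ell\,\alpha^{-\tilde\ell/\delta}]\le\infty$. Let $\tilde x$ be distributed as $-\tilde\ell$ with probability $\omega>0$, and equal $0$ otherwise. If $N'>4\delta\alpha^{-4}$ and $\omega N'>4\delta$, then $\operatorname{EVaR}_\alpha[\tilde x]<-\delta$.*

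A *trap* is a state in which every action earns $-1$, terminates with probability $1/H$, and otherwise stays in place. The loss in a trap has $N'=\infty$ when $\delta\le\delta^\star$. Any positive probability of entering it therefore lowers the EVaR of an otherwise zero return by more than $\delta^\star$. This discontinuity gives the first result.

**Theorem 3.2.** *Let $T=\infty$, $S\ge2$, and $0<\delta\le\delta^\star$. No learner is $(\delta,\zeta)$-correct for any $\zeta<1-1/A$.*

The theorem allows the learner to decide from the data when to stop. In particular, no choice of step sizes, residual bounds, or stopping rule makes the EVaR Q-learning algorithm of [17] correct at these accuracies.

*Remark 1.* If the data consist of episodes started from $\mu$, small transition probabilities are not needed for hardness. Let two actions at the initial state enter two zero-reward chains of $k$ states, each link of which terminates with probability $1/2$. The last state of one chain leads to a trap, and that of the other leads to the sink. An episode reveals which is which with probability $2^{1-k}$. By Lemma 3.1, a learner with $n$ episodes returns a $\delta^\star$-optimal policy with probability at most $1/2+n2^{-k}$ in one of the two models.

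### 3.2 Sample Complexity Lower Bound

For the quantitative bound, the agent passes through about $H/2$ decision states. Each has one safe action, and every other action carries a small risk of entering the trap. When $T<\infty$, we unroll the trap into a finite chain.

**Theorem 3.3.** *There are $c,C>0$ with the following property. Let $H/\kappa\le\delta\le\kappa H$ and $CH\le N(\delta)<\infty$. Assume that $S\ge2$ if $T=\infty$, and that $S\ge2T$ otherwise. Then*

$$
n^\star(\delta)\ \ge\ c\cdot SA\cdot N(\delta).
$$

By Theorem 4.2 below, the condition $N(\delta)\ge CH$ excludes only cases in which $\tilde O(SAH)$ samples suffice. Some condition relating $S$ and $T$ is needed, because episodes of bounded length last at most $S$ steps.

## 4 Matching Algorithm and Its Analysis

This section shows that the lower bounds are tight. Throughout, $H/\kappa\le\delta\le\kappa H$ and $N(\delta)<\infty$. Appendix C contains the proofs.

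### 4.1 Pessimistic EVaR Algorithm

Like [10, 16, 17], we reduce EVaR to a finite set of ERM levels. The largest level is chosen just above $\beta_\delta$:

$$
\Lambda:=\min\Big\{T,\ \frac{2}{(\beta_c-\beta_\delta)_+}\Big\},\qquad
\beta_{\max}:=\beta_\delta+\frac1\Lambda,\qquad
\beta_{\min}:=\Big(\frac1{\beta_0}+\frac1{\beta_{\max}}\Big)^{-1}.
$$

Here $2/0:=\infty$, and $H\le\Lambda<\infty$. With $\lambda:=\min\{1,\beta_0/(8\beta_{\max})\}$, the set of levels is

$$
\mathcal B:=\{\beta_{\max}(1+2\lambda)^{-j}: j=0,1,\dots\}\cap[\beta_{\min},\infty).
$$

We also use two range bounds and two tolerances:

$$
W:=e\cdot m(\beta_{\max}),\quad F:=e^{\beta_{\max}}W,\quad
\xi:=\min\Big\{\frac{\lambda}{24H},\frac{\delta\beta_{\min}}{12H\Lambda\beta_{\max}}\Big\},\quad
\eta:=\frac{\lambda\xi e^{-\beta_{\max}H}}{5F}.
$$

Let $\hat{\mathbb E}$ and $\hat{\mathbb V}$ be the mean and variance under the empirical distribution of $n$ successors of $(s,a)$. For a function $f$ of the next state with values in $[0,F]$, define

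$$
\Phi_{s,a}(f):=\inf_{y\ge F}\Big\{\hat{\mathbb E}f+\frac{\hat{\mathbb V}f}{2y}+\eta y\Big\}. \tag{3}
$$

This is an empirical Bernstein bound [12], arranged to be monotone in the spirit of [18]. For $U\in[0,W]^S$, extended by $U(\bot):=1$, the pessimistic exponential Bellman operator is

$$
(L_\beta U)(s):=\min\Big\{W,\ e^{\xi}\min_a\Phi_{s,a}\big(e^{-\beta r(s,a,\cdot)}U(\cdot)\big)\Big\}. \tag{4}
$$

> **Algorithm 1: Pessimistic EVaR-TRC learning**
>
> 1. Sample $n$ successors of each state-action pair.
> 2. For each $\beta\in\mathcal B$, let $U_\beta$ be the least fixed point of $L_\beta$. Let $\pi_\beta$ attain the minimum over actions in (4) at $U_\beta$.
> 3. Let $\hat\beta$ maximize $\hat h(\beta):=-\beta^{-1}(\log\mu^\top U_\beta+\rho)$ over $\mathcal B$.
> 4. Return $\hat\pi:=\pi_{\hat\beta}$ and $\hat J:=\hat h(\hat\beta)$.

### 4.2 Sample Complexity Analysis

The central step places $\Phi$ between two norms of the true transition distribution.

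**Lemma 4.1.** *Fix $(s,a)$, write $\Phi=\Phi_{s,a}$, and let $f,f'$ take values in $[0,F]$.*

*(a) If $f\le bf'$ with $b\ge1$, then $\Phi(f)\le b\,\Phi(f')$.*

*(b) Suppose that $f$ is independent of the samples at $(s,a)$, and that $n-1\ge4\iota/\eta$ for some $\iota>0$. With probability at least $1-3e^{-\iota}$,*

$$
\|f\|_1\ \le\ \Phi(f)\ \le\ \|f\|_{1+\lambda}+\frac{5\eta F}{\lambda},
$$

*where the norms are taken under $p(s,a,\cdot)$.*

For exponential value functions, passing from $\|\cdot\|_1$ to $\|\cdot\|_{1+\lambda}$ multiplies the ERM level by $1+\lambda$. EVaR optimizes over this level, so the change costs a small fraction of the penalty $\rho/\beta$. Capping the level at $\beta_{\max}$ costs at most $\rho/\beta_{\max}$. The proof shows that the two costs together still do not exceed $\rho/\beta_{\max}$. The remaining error is linear in $\eta$.

**Theorem 4.2.** *For every $\zeta\in(0,1)$, Algorithm 1 with*

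$$
n\ \ge\ C\cdot N(\delta)\cdot\log\frac{SA\Lambda}{\zeta}
$$

*satisfies $\hat J\le J(\hat\pi)\le J^\star\le\hat J+\delta$ with probability at least $1-\zeta$ on every MDP in $\mathcal M(S,A,H,T)$.*

Combining the three theorems gives the characterization announced in Section 1.

**Corollary 4.3.** *If $T=\infty$ and $S\ge2$, then $n^\star(\delta)<\infty$ if and only if $\delta>\delta^\star$. Under the hypotheses of Theorem 3.3,*

$$
c\,SA\,N(\delta)\ \le\ n^\star(\delta)\ \le\ C\,SA\,N(\delta)\log(SA\Lambda),
$$

*and*

$$
N(\delta)\asymp
\begin{cases}
H^3/(\delta-\delta^\star)^2, & \delta-\delta^\star>H^2/T,\\[2pt]
T^2/H, & |\delta-\delta^\star|\le H^2/T,\\[2pt]
\dfrac{TH}{\delta^\star-\delta}\,(\gamma\alpha^{-1/\delta})^T, & \delta^\star-\delta>H^2/T.
\end{cases}
$$

For $T=\infty$ and a large total budget $n$, the best attainable accuracy is thus $\delta^\star+\tilde\Theta(\sqrt{SAH^3/n})$.

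*Remark 2.* For small $\alpha$, data barely improve the worst-case accuracy when $T=\infty$. Let $\rho\ge2$ and $\beta=\beta_c(1-1/\rho)$. Then $m(\beta)\le1/((H-1)(\beta_c-\beta))\le2\rho$. Lemma 2.1(a) gives $-(\rho+\log6\rho)/\beta\le J(\pi)\le H$ for every $\pi$. Hence every policy is $\delta^\star(1+O(\rho^{-1}\log\rho))$-optimal, while no learner can guarantee $\delta^\star$.

## 5 Numerical Illustration

The following values come from the closed forms above. Take $H=10$. For the risk levels $\alpha=0.6$ and $\alpha=0.2$ used in [17], the threshold $\delta^\star$ is about $4.8$ and $15.3$, respectively. For comparison, all expected returns in the class lie in $[-10,10]$.

Now let $\alpha=0.2$ and $T=200$. Equation (2) gives $N(20)<180$ and $N(\delta^\star)\approx2433$, but $N(10)>10^7$ and $N(5)>10^{21}$. These numbers omit the constants in the theorems. They show how abruptly $N(\delta)$ grows even when episodes have moderate length.

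## 6 Conclusion and Limitations

The asymptotic guarantee for EVaR-TRC has a uniform finite-sample counterpart exactly when $\delta>\log\alpha/\log(1-1/H)$. One moment of a truncated geometric variable determines the minimax cost above, at, and below this threshold. Guarantees at finer accuracy must either pay exponentially in the maximal episode length or assume more about the model.

Our bounds differ by a logarithm, and we have not optimized their dependence on $\alpha$ and $\delta/H$. The threshold and the exponential rate in $T$ are exact. The lower bounds are worst-case and are compatible with convergence on each fixed MDP. Finally, Algorithm 1 stores its samples, and we do not analyze its running time. Whether a model-free method attains the same rates remains open.

## A Proofs of Section 2

### A.1 Proof of Lemma 2.1

**Part (a).** We use a standard mean residual life argument from reliability theory [6]. Let $a_t:=\mathbb P[\tilde\tau>t]$ and $b_t:=\sum_{j\ge t}a_j=\mathbb E(\tilde\tau-t)_+$. The expected remaining time is always at most $H$, so $b_t\le Ha_t$. Hence $b_{t+1}=b_t-a_t\le\gamma b_t$, and $b_t\le H\gamma^t$.

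For $t\ge H-1$, monotonicity of $a_t$ gives $Ha_t\le b_{t-H+1}$. Therefore $a_t\le\gamma^{t-H+1}$, which also holds trivially for smaller $t$. Since $\gamma^{-(H-1)}\le e$ and $a_t=0$ for $t\ge T$, we get $a_t\le e\,\mathbb P[\tilde g>t]$ for all $t$. Consequently,

$$
\mathbb E\,e^{\beta\tilde\tau}-1=(e^\beta-1)\sum_{t\ge0}e^{\beta t}a_t\le e\,(m(\beta)-1).
$$

This implies the first claim. If $H\beta\le1/2$, the generating function of the untruncated geometric variable gives

$$
m(\beta)\le\frac1{1-H(1-e^{-\beta})}\le\frac1{1-H\beta}\le1+2H\beta .
$$

The second claim follows because $2e\le6$.

**Part (b).** We use only $|\tilde x|\le\tilde\tau$. At $\beta=1/(2H)\ge\beta_0$, the expression in (1) is at least $-6H-2\rho H$ by part (a). For $\beta<\beta_0$, it is at most $H-\rho/\beta<-6H-2\rho H$.

**Part (c).** Let $\tilde x_t$ be the sum of the first $t$ rewards, and let $\mathcal F_t$ be the history. Then $\tilde x_t\to\tilde x$ almost surely. Jensen's inequality gives

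$$
e^{-\beta\tilde x_t}\le e^{\beta H}\,\mathbb E[e^{-\beta\tilde x}\mid\mathcal F_t].
$$

Thus $\operatorname{ERM}_\beta[\tilde x_t]\to\operatorname{ERM}_\beta[\tilde x]$ for each $\beta$. This follows from uniform integrability if $\mathbb E\,e^{-\beta\tilde x}<\infty$, and from Fatou's lemma otherwise.

The proof of part (b) also applies to $\tilde x_t$. Rounding $1/\beta$ up to a multiple of $\epsilon>0$ lowers the expression in (1) by at most $\rho\epsilon$. All the EVaR values are therefore within $\rho\epsilon$ of maxima over one common finite set of levels. Let $t\to\infty$ and then $\epsilon\to0$. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

Truncating $\tilde\ell$ at a sufficiently large value preserves both strict hypotheses and can only increase EVaR. We may therefore assume that $\tilde\ell$ is bounded.

Let $M:=\mathbb E\,e^{\beta_\delta\tilde\ell}$. Convexity of the log moment generating function gives $\log M\le\beta_\delta N'/M$. If $N'/M<4\delta$, then $M<\alpha^{-4}$ and $N'<4\delta\alpha^{-4}$, contrary to the hypothesis. Hence $N'/M\ge4\delta$.

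The function $\varphi(\beta):=\log\mathbb E\,e^{-\beta\tilde x}$ is convex and is positive for $\beta>0$. Its derivative satisfies

$$
\varphi'(\beta_\delta)=\frac{\omega N'}{1-\omega+\omega M}\ge\Big(\frac1{\omega N'}+\frac M{N'}\Big)^{-1}\ge2\delta .
$$

Write $\psi(\beta):=(\varphi(\beta)+\rho)/\beta$, so that $\operatorname{EVaR}_\alpha[\tilde x]=-\inf_{\beta>0}\psi(\beta)$.

On $(0,\beta_\delta]$, the function $\psi$ is continuous, exceeds $\delta$, and diverges at $0$. Its infimum on this interval thus exceeds $\delta$. For $\beta\ge\beta_\delta$, the tangent line of $\varphi$ gives

$$
\psi(\beta)\ge\frac{\beta_\delta\,\psi(\beta_\delta)+(\beta-\beta_\delta)\,2\delta}{\beta}\ge\min\{\psi(\beta_\delta),2\delta\}>\delta .\qquad∎
$$

### B.2 Proof of Theorem 3.2

The process starts in state 1, and state 2 is a trap. Any other states terminate immediately. Rewards outside the trap are zero.

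In the reference model, every action in state 1 terminates. In the model $(a,\epsilon)$, where $0<\epsilon\le1/2$, each action other than $a$ instead enters the trap with probability $\epsilon$. All these models belong to the class, because $1+H/2\le H$. They all have $J^\star=0$.

Apply Lemma 3.1 with $N'=\infty$. It shows that a $\delta$-optimal policy in the model $(a,\epsilon)$ must choose $a$ with probability one.

Consider a learner that stops almost surely in the reference model, whose law we denote by $\mathbb P_0$. For some action $a$, the $\mathbb P_0$-probability of returning a policy that surely chooses $a$ is at most $1/A$. The first $n$ answers in the reference model and in the model $(a,\epsilon)$ can be coupled to agree with probability at least $1-n\epsilon$. The success probability in the model $(a,\epsilon)$ is therefore at most

$$
\frac1A+\mathbb P_0[\text{more than } n\text{ queries}]+n\epsilon .
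$$

Choosing $n$ large and then $\epsilon$ small makes this less than $1-\zeta$. ∎

### B.3 Proof of Theorem 3.3

**Construction.** Put $k:=\lfloor H/2\rfloor\ge H/3$. We call the decision states *gates* and denote their number by $G$. Movement among the gates does not depend on the action and earns no reward.

- If $T=\infty$, there are $G=S-1$ gates and one trap. The initial gate is uniform. Each step leaves the gates with probability $1/k$ and otherwise moves to a uniform gate.
- If $T<\infty$, the trap is a chain of $T-k$ states. Each earns $-1$ and terminates with probability $1/H$, except the last, which terminates surely. The gates form $k$ layers of $\lfloor(S-T+k)/k\rfloor$ states each, and the initial gate is uniform in the first layer. Each step leaves the gates with probability $1/H$ and otherwise moves uniformly to the next layer. The last layer leaves surely. Unused states terminate immediately with zero reward.

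In both cases $G\ge S/2$, and the expected time among the gates is at most $k$. Since $\gamma^{k-1}\ge1/2$, the expected number of visits to each gate satisfies

$$
d(s)\ge\frac{k}{2G}\ge\frac{H}{6G}. \tag{5}
$$

Each gate $s$ has a safe action $a^\star(s)$, for which leaving means termination. For every other action, probability mass $\epsilon\le1/H$ is moved from termination to the entrance of the trap. The expected episode length from a gate is at most $k+\epsilon kH\le H$, and the length never exceeds $T$. The MDP thus belongs to the class, and $J^\star=0$.

**Choice of $\epsilon$.** The loss in the trap is distributed as $\tilde\ell=\min\{\tilde g,T-k\}$. Since $T-k\ge k$, we have $\tilde g\le\min\{2\tilde\ell,\tilde\ell+k\}$. The quantity $N'$ in Lemma 3.1 therefore satisfies

$$
N'\ge\tfrac12e^{-\beta_\delta k}N(\delta)\ge\tfrac12\alpha^{\kappa/2}N(\delta). \tag{6}
$$

For a sufficiently large $C$, the hypothesis $N(\delta)\ge CH$ gives $N'\ge96\,\delta\alpha^{-4}$. Set $\epsilon:=96\delta/(HN')\le1/H$.

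**Good policies use most safe actions.** For any policy, let $\bar\pi(a\mid s)$ be the expected number of uses of $(s,a)$ divided by $d(s)$. This is a probability distribution over actions. It does not depend on $a^\star$, because the probabilities of histories within the gates do not. Define

$$
\phi:=\frac1G\sum_s\bar\pi(a^\star(s)\mid s).
$$

By (5), the policy enters the trap with probability

$$
\omega=\epsilon\sum_sd(s)\big(1-\bar\pi(a^\star(s)\mid s)\big)\ge\frac{\epsilon H}{6}(1-\phi).
$$

If $\phi<3/4$, then $\omega N'>4\delta$. By Lemma 3.1, the policy is then not $\delta$-optimal.

**Few queries do not find them.** We use the usual averaging argument for bandit lower bounds [3]. Draw the safe actions independently and uniformly. Put $\nu:=A/(16\epsilon)$, and suppose that the learner makes at most $G\nu/16$ queries. Let $\tilde n(s)$ be the number of queries at gate $s$.

Fix $s$ and the safe actions of the other gates. Let $\mathbb E_a$ refer to the model with $a^\star(s)=a$. Let $\mathbb E_0$ refer to the model in which no action at $s$ is safe, which also belongs to the class. Let $\tilde n'(s,a)$ count the queries to $(s,a)$ among the first $\lfloor\nu\rfloor$ queries at $s$.

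Couple the two runs. While they agree, a query to $(s,a)$ separates them with probability $\epsilon$, and other queries never do. Hence the returned policy satisfies

$$
\mathbb E_a\big[\bar\pi(a\mid s)\,\mathbf 1\{\tilde n(s)\le\nu\}\big]\le\mathbb E_0[\bar\pi(a\mid s)]+\epsilon\,\mathbb E_0[\tilde n'(s,a)].
$$

The average of the right side over $a$ is at most $(1+\epsilon\nu)/A\le9/16$. At most $G/16$ gates have $\tilde n(s)>\nu$. Averaging over the gates and the safe actions gives $\mathbb E[\phi]\le5/8$.

By Markov's inequality, $\mathbb P[\phi<3/4]\ge1/6$. On some model, the learner therefore fails with probability greater than $1/10$. Using (6), we conclude that

$$
n^\star(\delta)>\frac{GA}{256\,\epsilon}=\frac{GAHN'}{256\cdot96\,\delta}\ge c\,SA\,N(\delta).\qquad∎
$$

## C Proofs of Section 4

### C.1 Standard Results

**Lemma C.1** (Maurer and Pontil [12, Theorem 4], rescaled). *Take $n\ge2$ independent copies of a variable $\tilde y\in[0,F]$. Let $\hat{\mathbb V}$ be the empirical variance, normalized by $n$. With probability at least $1-2e^{-\iota}$,*

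$$
\mathbb E\tilde y\le\hat{\mathbb E}\tilde y+\sqrt{\frac{2\iota\,\hat{\mathbb V}\tilde y}{n-1}}+\frac{7F\iota}{3(n-1)} .
$$

We also use the following fact. A continuous monotone map $L$ of $[0,W]^S$ into itself has a least fixed point, obtained by iteration from $0$. This point lies below every $V$ with $LV\le V$.

### C.2 Proof of Lemma 4.1

**Part (a).** Let $\hat p$ be the empirical distribution. For fixed $y\ge F$, the derivative of the expression in (3) with respect to $f(s')$ is

$$
\hat p(s')\Big(1+\frac{f(s')-\hat{\mathbb E}f}{y}\Big)\ge0 .
$$

Thus $\Phi$ is monotone. Substituting $by$ for $y$ in (3) gives $\Phi(f)\le b\,\Phi(f/b)\le b\,\Phi(f')$.

**Part (b), lower bound.** Let $\eta_0:=\iota/(n-1)\le\eta/4$. On the event of Lemma C.1, every $y\ge F$ satisfies

$$
\mathbb Ef\le\hat{\mathbb E}f+\frac{\hat{\mathbb V}f}{2y}+\eta_0y+\frac73\eta_0y\le\hat{\mathbb E}f+\frac{\hat{\mathbb V}f}{2y}+\eta y .
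$$

Taking the infimum gives $\|f\|_1\le\Phi(f)$.

**Part (b), upper bound.** Let $v$ be the true variance of $f$, and set

$$
y:=\frac{4F}\lambda,\qquad z:=f-\mathbb Ef,\qquad Z:=z+\frac{z^2}{2y}.
$$

Since $\hat{\mathbb V}f\le\hat{\mathbb E}z^2$, we have $\Phi(f)\le\mathbb Ef+\hat{\mathbb E}Z+\eta y$. Also, $|Z|\le\frac98|z|\le y$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E\,e^{Z/y}\le e^{2v/y^2}$.

By Chernoff's bound, $\hat{\mathbb E}Z\le2v/y+y\iota/n$ with probability at least $1-e^{-\iota}$. On this event,

$$
\Phi(f)\le\mathbb Ef+\frac{\lambda v}{2F}+\frac{5\eta F}{\lambda}.
$$

It remains to show that $\mathbb Ef+\lambda v/(2F)\le b$, where $b:=\|f\|_{1+\lambda}\le F$. This is trivial if $b=0$. Otherwise, the second derivative of $u\mapsto u^{1+\lambda}$ is at least $(1+\lambda)\lambda b/F$ on $(0,F/b]$. Expanding at $u=1$ gives

$$
u^{1+\lambda}\ge1+(1+\lambda)\Big[(u-1)+\frac{\lambda b}{2F}(u-1)^2\Big].
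$$

Substitute $u=f/b$ and take expectations. The left side has expectation one, so

$$
\mathbb Ef+\frac{\lambda}{2F}\,\mathbb E(f-b)^2\le b .
$$

Finally, $v\le\mathbb E(f-b)^2$. ∎

### C.3 Size of the Parameters

**Lemma C.2.** *We have $\Lambda\,m(\beta_{\max})\le41N(\delta)$ and $\log m(\beta_{\max})\le C\Lambda$.*

*Proof.* Recall that $\theta=\beta_\delta-\beta_c$. Note that $\rho/\kappa\le\beta_{\max}H\le\rho\kappa+1$.

Case 1: $\Lambda=T$. Then $\theta\ge-2/T$. Tilt the law of $\tilde g$ by $e^{\beta_\delta\tilde g}$. The tilted weights are proportional to $e^{\theta t}$ for $t<T$ and to $He^{\theta T}$ at $T$. Their ratio to $e^{-2t/T}$ is non-decreasing in $t$. The tilted mean therefore satisfies

$$
\frac{N(\delta)}{m(\beta_\delta)}\ge\frac{\sum_{t=1}^Tte^{-2t/T}}{\sum_{t=1}^Te^{-2t/T}}\ge\frac{T}{2e^2}.
$$

Since $\tilde g\le T$, we have $m(\beta_{\max})\le e\,m(\beta_\delta)$. Hence $\Lambda m(\beta_{\max})\le2e^3N(\delta)$. Also, $\log m(\beta_{\max})\le\beta_{\max}T\le C\Lambda$.

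Case 2: $\Lambda<T$. Then $\theta=-2/\Lambda$ and $\beta_{\max}-\beta_c=-1/\Lambda$. Removing the truncation gives

$$
m(\beta_{\max})\le\frac1{H-1}\sum_{t\ge1}e^{-t/\Lambda}\le\frac{\Lambda}{H-1}.
$$

The terms with $t\le\Lambda$ in (2) give $N(\delta)\ge\Lambda^2/(4e^2(H-1))$. Both claims follow. ∎

The levels $\beta_0,\beta_{\min},\beta_{\max}$ are all of order $1/H$, and $\Lambda\ge H$. It follows that

$$
\lambda\asymp1,\qquad|\mathcal B|\le C,\qquad\xi\asymp1/\Lambda,\qquad\eta F\asymp1/\Lambda,\qquad 1/\eta\le CN(\delta). \tag{7}
$$

The last bound uses Lemma C.2.

### C.4 Proof of Theorem 4.2

The function $\Phi$ is continuous, and it is monotone by Lemma 4.1(a). Hence $U_\beta$ exists. The same lemma shows that, for $V,V'\in[0,W]^S$ and $b\ge1$,

$$
V\le bV'\quad\Longrightarrow\quad L_\beta V\le b\,L_\beta V'. \tag{8}
$$

#### C.4.1 Decoupling the Samples

We adapt the leave-one-out method of [1], which was used for pessimistic operators in [11]. Since $\Phi\ge\eta F$ and $\eta F<1<W$, the entries of $U_\beta$ lie in $[\eta F,W]$. Define the multiplicative net

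$$
\mathcal U:=\{\eta Fe^{j\xi}:j=0,1,\dots\}\cap[\eta F,W].
$$

Lemma C.2 and (7) give $|\mathcal U|\le C\Lambda^2$.

For a state $s$ and $u\in\mathcal U$, replace coordinate $s$ of $L_\beta$ by the constant $u$. Let $U_\beta^{s,u}$ be the least fixed point of the resulting map. It is independent of the samples at $s$. We claim that

$$
u\le U_\beta(s)\le e^\xi u\quad\Longrightarrow\quad U_\beta^{s,u}\le U_\beta\le e^\xi U_\beta^{s,u}. \tag{9}
$$

The first inequality holds because the modified map does not increase $U_\beta$.

For the second, put $V:=\min\{U_\beta,e^\xi U_\beta^{s,u}\}$. Monotonicity gives $L_\beta V\le U_\beta$. We also have $L_\beta V\le e^\xi U_\beta^{s,u}$. This follows from (8) at states other than $s$, and from $U_\beta(s)\le e^\xi u$ at $s$. Thus $L_\beta V\le V$, so $U_\beta\le V$. This proves (9).

Let $\pi^\star$ be an optimal stationary deterministic policy. Define the deterministic functions

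$$
V_\beta(s):=\big\|e^{-\beta\tilde x+2\xi\tilde\tau}\big\|_{1+\lambda}\in(0,\infty],\qquad \bar V_\beta:=\min\{W,V_\beta\},
$$

where the norm is taken under $\pi^\star$ from $s$. Both functions equal one at the sink.

Set $\iota:=\log(6SA|\mathcal B||\mathcal U|/\zeta)$. By (7), the sample size in the theorem satisfies $n-1\ge4\iota/\eta$ when $C$ is large enough. For every $\beta\in\mathcal B$ and every $(s,a)$, apply Lemma 4.1(b) to the functions

$$
e^{-\beta r(s,a,\cdot)}U_\beta^{s,u}\quad(u\in\mathcal U)\qquad\text{and}\qquad e^{-\beta r(s,a,\cdot)}\bar V_\beta .
$$

All the conclusions hold together with probability at least $1-\zeta$. We work on this event for the rest of the proof.

#### C.4.2 The Estimate Is Pessimistic

Fix $\beta\in\mathcal B$ and a state $s$ with $U_\beta(s)<W$. Let $a=\pi_\beta(s)$, abbreviate $r=r(s,a,\cdot)$, and choose $u\in\mathcal U$ as in (9). Then

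$$
U_\beta(s)=e^\xi\Phi_{s,a}(e^{-\beta r}U_\beta)
\ge e^\xi\Phi_{s,a}(e^{-\beta r}U_\beta^{s,u})
\ge e^\xi\,\mathbb E^{s,a}[e^{-\beta r}U_\beta^{s,u}]
\ge\mathbb E^{s,a}[e^{-\beta r}U_\beta].
$$

Run $\pi_\beta$ until it reaches the sink or a state where $U_\beta=W$. This stopping time is finite almost surely. Up to this time, $e^{-\beta\tilde x_t}U_\beta(\tilde s_t)$ is a non-negative supermartingale.

Let $w(s):=\mathbb E^{\pi_\beta,s}e^{-\beta\tilde x}$. Lemma 2.1(a) gives $w\le W$, so $U_\beta\ge w$ at the stopping state. Fatou's lemma and the strong Markov property then give $U_\beta\ge w$ at every state. Therefore

$$
\hat h(\beta)\le\operatorname{ERM}_\beta^{\pi_\beta,\mu}[\tilde x]-\frac\rho\beta\le J(\pi_\beta).
$$

In particular, $\hat J\le J(\hat\pi)\le J^\star$.

#### C.4.3 The Estimate Is Nearly Optimal

Fix $\beta\in\mathcal B$ and a non-sink state $s$, and let $a=\pi^\star(s)$. The Markov property and Jensen's inequality give

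$$
\big\|e^{-\beta r(s,a,\cdot)}V_\beta\big\|_{1+\lambda}=e^{-2\xi}V_\beta(s)\ge\mathbb E^{\pi^\star,s}e^{-\beta\tilde x}\ge e^{-\beta_{\max}H}.
$$

Since $5\eta F/\lambda=\xi e^{-\beta_{\max}H}$, Lemma 4.1(b) implies

$$
(L_\beta\bar V_\beta)(s)\le e^\xi\big(e^{-2\xi}V_\beta(s)+\xi e^{-\beta_{\max}H}\big)\le e^{-\xi}(1+\xi)V_\beta(s)\le V_\beta(s).
$$

We also have $L_\beta\bar V_\beta\le W$. Thus $L_\beta\bar V_\beta\le\bar V_\beta$, and so $U_\beta\le V_\beta$.

From now on, norms and risk measures are taken under $\pi^\star$ from $\mu$. Put $q:=(1+\lambda)(1+2\lambda)/\lambda\le6/\lambda$. Jensen's and Hölder's inequalities yield

$$
\mu^\top U_\beta\le\big\|e^{-\beta\tilde x}e^{2\xi\tilde\tau}\big\|_{1+\lambda}\le\big\|e^{-\beta\tilde x}\big\|_{1+2\lambda}\,\big\|e^{2\xi\tilde\tau}\big\|_q .
$$

Because $2\xi q\le1/(2H)$, Lemma 2.1(a) bounds the last factor by $e^{12\xi H}$. The definition of $\xi$ also gives

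$$
\frac{12\xi H}{\beta}\le\frac{\delta}{\Lambda\beta_{\max}}=\delta-\frac{\rho}{\beta_{\max}}.
$$

Consequently, every $\beta\in\mathcal B$ satisfies

$$
\hat h(\beta)\ge\operatorname{ERM}_{(1+2\lambda)\beta}[\tilde x]-\frac\rho\beta+\frac\rho{\beta_{\max}}-\delta. \tag{10}
$$

Take any $\beta'\ge\beta_0$. Let $\beta=\beta_{\max}(1+2\lambda)^{-j}$, where $j\ge0$ is the smallest integer for which $(1+2\lambda)\beta\le\beta'$. We claim that

$$
\frac1\beta\le\frac1{\beta'}+\frac1{\beta_{\max}}. \tag{11}
$$

This is immediate if $j=0$. If $j>0$, minimality gives $1/\beta<(1+2\lambda)^2/\beta'\le1/\beta'+8\lambda/\beta_0$, and (11) follows from the definition of $\lambda$.

Inequality (11) shows that $\beta\ge\beta_{\min}$, so $\beta\in\mathcal B$. Combining (10), (11), and the monotonicity of ERM in its level gives

$$
\hat J\ge\operatorname{ERM}_{\beta'}[\tilde x]-\frac\rho{\beta'}-\delta .
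$$

Taking the supremum over $\beta'\ge\beta_0$ and using Lemma 2.1(b) gives $\hat J\ge J^\star-\delta$. ∎

### C.5 Proof of Corollary 4.3

The first claim follows from Theorems 3.2 and 4.2, with $\kappa$ chosen so that $\delta\in[H/\kappa,\kappa H]$. The two-sided bound combines Theorems 3.3 and 4.2.

It remains to estimate (2). Since $\delta\asymp\delta^\star\asymp H$, we have

$$
\theta=\frac{\rho(\delta^\star-\delta)}{\delta\delta^\star},\qquad|\theta|\asymp\frac{|\delta-\delta^\star|}{H^2},\qquad|\theta|\le\frac CH .
$$

Write $\Sigma:=\sum_{t=1}^Tte^{\theta t}$.

- In the first regime, $\theta T\le-c$. Then $\Sigma\asymp\theta^{-2}$. The infinite series gives the upper bound, and the terms with $t\le\min\{T,1/|\theta|\}$ give the lower bound.
- In the second regime, $|\theta|T\le C$. Then $\Sigma\asymp T^2$.
- In the third regime, $\theta T\ge c$. Then $\Sigma\asymp Te^{\theta T}/\theta$. A geometric series gives the upper bound, and the last $\lceil\min\{T/2,1/\theta\}\rceil$ terms give the lower bound.

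In each regime, the term $Te^{\theta T}$ in (2) is at most $C\Sigma/H$, because $|\theta|\le C/H$ and $T\ge H$. Hence $N(\delta)\asymp\Sigma/H$. Substituting the estimate for $|\theta|$ and the identity $e^\theta=\gamma\alpha^{-1/\delta}$ completes the proof. ∎
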